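\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\hL}{\hat{L}}
\newcommand{\hg}{\hat{\gamma}}
\newcommand{\norm}[1]{\|#1\|}

\title{Gradient Methods Never Overfit Catastrophically\\ On Gaussian-Like Data}
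\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data is linearly separable with a margin, gradient methods do not overfit, however long they run. Label noise voids this guarantee, since the margin collapses and the methods may go on to fit the noise. Analyses of the noisy case mostly treat the limiting max-margin predictor, under conditions on the dimension or the covariance spectrum. We show that for Gaussian and many sub-Gaussian features, the damage is bounded without such conditions, and at all times. If an adversary flips a $\nu$ fraction of the labels, then given enough samples and iterations to learn the signal, \emph{every} later iterate of gradient descent has test error $\tilde{\Ocal}(\nu^{1/3})$, in every dimension and for every covariance. Analogous bounds hold for stochastic gradient descent, mirror descent, and steepest descent in any norm. For Gaussian features and random flips, we find the worst-case cost of fitting the noise exactly. Over all covariances and norms, it is the number $e_\nu<1/2$ solving $\tan(\pi e_\nu)-\pi e_\nu=\pi\nu/(1-2\nu)$. Finally, we show that if our main regularity condition is dropped, a single flipped label can drive the error to $1/2$.
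\end{abstract}

\section{Introduction}

Learning algorithms often generalize with no regularization and no carefully chosen stopping time. For linear classification on separable data, this is well understood. Gradient descent on the logistic loss converges in direction to the max-margin predictor \citep{soudry,ji}. Moreover, \citet{shamir21} proved that with $m$ samples and margin $\gamma$, its test error is $\tilde{\Ocal}(1/\gamma^2T+1/\gamma^2m)$ after any number $T$ of iterations (see \citealp{sk} for the test loss).

However, overfitting is mainly a concern when there is noise to fit. Suppose that a $\nu$ fraction of the labels is wrong. In high dimension the sample is still separable, so gradient descent eventually fits every wrong label, with a margin so small that the bound above says nothing. \citet{mallinar} distinguish three outcomes. Overfitting is \emph{benign} if the error with respect to the clean labels vanishes, \emph{catastrophic} if the predictor becomes useless, and \emph{tempered} if it lies in between. In least squares regression, all three occur already for Gaussian features, depending on the covariance spectrum \citep{bartlett,hastie,mallinar}.

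For classification, our knowledge is confined to particular regimes. Benign overfitting of max-margin predictors is known when the dimension, or an effective rank, is much larger than $m$ \citep{chatterji,shamir22,zhou,stojanovic,hashimoto}. When the dimension is proportional to $m$ and the spectrum has a limit, the asymptotic error is given by a system of equations \citep{deng,montanari19,montanari23}. Closest to our work, \citet{chinot} study approximate max-$\ell_1$-margin predictors with i.i.d.\ coordinates in dimension $d\gtrsim m$. For Gaussian features and an effectively $s$-sparse target, they bound the error by $((s/m+\nu)\log^c d)^{1/3}$, which requires the noise rate to vanish as $d$ grows. These results leave open whether some covariance, some norm, or some unlucky stopping time turns $1\%$ of label noise into chance-level predictions.

In this paper, we bound the cost of overfitting uniformly over all of these choices. We assume a regularity condition on the features, which holds for every centered Gaussian distribution and many others, and which does not restrict the spectrum. Our main result (Theorem~\ref{thm:main}) says that if some predictor of low complexity has squared hinge loss $\epsilon$ on the sample, then at all times,
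\[
\text{test error}~\le~ 11\cdot(\text{training loss})+\Ocal\big(\epsilon\log^4(1/\epsilon)\big)~.
\]
The labels may be adversarial, the sample need not be separable, and there is no hidden dependence on $m$, $T$ or the dimension. For regular features in the setting of \citet{shamir21}, this gives
\begin{equation}\label{eq:intro}
\tilde{\Ocal}\left(\frac{1}{\gamma^2T}+\frac{1}{\gamma^2m}+\frac{\nu}{\gamma^2}\right).
\end{equation}
With no margin assumption, the noise costs $\tilde{\Ocal}(\nu^{1/3})$.

For Gaussian features and random flips, we sharpen this to an exact law (Theorems~\ref{thm:exact} and~\ref{thm:lower}). The worst asymptotic error of a gradient method which has fit the noise, over all dimensions, covariances and norms, is the solution $e_\nu\in(0,1/2)$ of
\begin{equation}\label{eq:law}
\tan(\pi e_\nu)-\pi e_\nu~=~\frac{\pi\nu}{1-2\nu}~.
\end{equation}
For example, $e_{0.01}\approx0.14$ and $e_{0.1}\approx 0.29$, and $e_\nu\sim(3\nu/\pi^2)^{1/3}$ as $\nu\to0$. Thus, unlike regression, Gaussian linear classification with a learnable target has no catastrophic regime at any noise rate $\nu<1/2$.

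The idea is that a single quantity, a localized Gaussian width of the norm ball, determines both how much noise the ball can fit and how badly it can overfit. A ball just large enough to fit the noise can overfit only by about as much as the noise it fits, and the spectrum cancels out. Doubling the radius at most doubles the width. This is where the key lemma of \citet{shamir21} enters: gradient descent never uses more than twice the norm needed to reach its current loss.

Several of our tools are borrowed. The combination of that lemma with Markov's inequality is from \citet{shamir21}. Lower bounding the margin through the quotient property of compressed sensing \citep{woj} was done for the $\ell_1$ norm by \citet{chinot}, where the exponent $1/3$ also appears. Our covering argument follows the approach of \citet{dirksen}. The role of the squared hinge loss was identified by \citet{shamir22} and \citet{zhou}, and the Gaussian min-max theorem is the standard tool for exact asymptotics. What is new is to compare the two roles of the width at a matched scale, so that it never has to be evaluated.

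Section~\ref{sec:prelim} describes the setting. Section~\ref{sec:main} proves the main bound, and Section~\ref{sec:methods} applies it to specific methods. Section~\ref{sec:exact} proves the upper bound in the exact law, and Section~\ref{sec:tight} gives lower bounds. Three technical proofs are deferred to Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

Vectors are boldfaced, $a_+=\max\{a,0\}$ acts entrywise, and a vector is $n$-sparse if it has at most $n$ nonzero entries. Throughout, $\norm{\cdot}$ is an \emph{arbitrary} norm on $\reals^d$, with dual $\norm{\cdot}_*$. For gradient descent it is the Euclidean norm $\norm{\cdot}_2$.

The features $\bx_1,\dots,\bx_m$ are i.i.d.\ copies of a random vector $\bx$ with invertible $\Sigma=\E[\bx\bx^\top]$. We write $\norm{\bv}_\Sigma=\sqrt{\bv^\top\Sigma\bv}$. Given labels $y_i\in\{-1,1\}$, the training loss and the margin of the sample are
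\[
\hL(\bw)=\frac1m\sum_{i=1}^m\ell(y_i\bx_i^\top\bw)~,\qquad \hg=\max_{\norm{\bv}\le1}\min_i y_i\bx_i^\top\bv~.
\]
Note that $\hg=0$ if the sample is not separable. Here $\ell$ is the logistic loss $\log(1+e^{-z})$ or the exponential loss $e^{-z}$. Both satisfy $e^{-z}/2\le\ell(z)\le e^{-z}$ for $z\ge0$. For a fixed target $\bu\ne\mathbf 0$, the clean label is $y^*(\bx)=\sign(\bx^\top\bu)$, and the test error is
\[
\err(\bw)=\Pr\big(y^*(\bx)\,\bx^\top\bw\le0\big)~.
\]

For $\rho\in(0,\infty]$, define
\[
\Bcal_\rho=\{\bv:\norm{\bv}\le\rho,\ \norm{\bv}_\Sigma\le1\}~,\qquad |\bx|_\rho=\max_{\bv\in\Bcal_\rho}\bx^\top\bv~,\qquad \omega(\rho)=\E_{\bg\sim\Ncal(0,\Sigma)}|\bg|_\rho~.
\]
The squared width $\omega(\rho)^2$ is a standard measure of sample complexity. It is at most $\min\{d,\rho^2\,\mathrm{tr}\Sigma\}$ for the Euclidean norm, and at most $2\rho^2\max_j\Sigma_{jj}\log(2d)$ for the $\ell_1$ norm. Since $\Bcal_\rho\subseteq\Bcal_{t\rho}\subseteq t\Bcal_\rho$ for $t\ge 1$,
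\begin{equation}\label{eq:doubling}
\omega(\rho)\le\omega(t\rho)\le t\,\omega(\rho)\qquad\text{for all }t\ge1~.
\end{equation}
In particular $\omega$ is continuous. It tends to $0$ as $\rho\to0$, and equals $\omega(\infty)$ for large $\rho$.

\begin{assumption}\label{as}
There is $K\ge1$ such that for all $\bv\neq\mathbf 0$, all $t,\rho>0$, and all $\ba\in\reals^m$ with $\norm{\ba}_2=1$:
\begin{enumerate}
\item[(a)] $\Pr(|\bx^\top\bv|\ge t\norm{\bv}_\Sigma)\le2e^{-t^2/K^2}$;
\item[(b)] $\Pr(|\bx^\top\bv|\le t\norm{\bv}_\Sigma)\le Kt$;
\item[(c)] $\Pr\big(|\sum_i\alpha_i\bx_i|_\rho\le\omega(\rho)/K\big)\le Ke^{-\omega(\rho)^2/K^2}$.
\end{enumerate}
\end{assumption}

Parts (a) and (b) are the usual tail and anti-concentration conditions. Part (c) says that examples, and their combinations, are rarely much shorter than a Gaussian vector would be. The next lemma, proved in Appendix~\ref{app}, covers the common data models. In each case, $K$ does not depend on the dimension or the spectrum.

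\begin{lemma}\label{lem:examples}
Assumption~\ref{as} holds in the following cases, with $K$ depending only on $K_0$.
\begin{enumerate}
\item The norm is arbitrary, $\bx$ satisfies (a) with constant $K_0$, and $\bx=\bx'+\bg$, where $\bg\sim\Ncal(0,\Sigma_0)$ is independent of $\bx'$ and $\Sigma_0\succeq\Sigma/K_0^2$. This includes every centered Gaussian.
\item The norm is arbitrary, and $\bx$ is a mixture of $\Ncal(\bmu,\Sigma_0)$ and $\Ncal(-\bmu,\Sigma_0)$, for any $\bmu$ and $\Sigma_0\succ0$. Here $K$ is universal.
\item The norm is Euclidean, and $\bx=\Sigma^{1/2}\bz$, where $\bz$ has independent, centered, unit-variance coordinates whose sub-Gaussian norms and densities are at most $K_0$.
\end{enumerate}
\end{lemma}

In Sections~\ref{sec:main} and~\ref{sec:methods}, $C$ denotes constants which depend only on $K$ and may change between occurrences. We use three known results, the first two as presented in \citet[Chapters 7 and 8]{vershynin}.
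\begin{itemize}
\item \emph{Sudakov's inequality.} A subset of $\Bcal_\rho$ which is $\frac12$-separated in $\norm{\cdot}_\Sigma$ has at most $e^{C\omega(\rho)^2}$ points.
\item \emph{Talagrand's comparison inequality.} If $\bz^\top\bv$ has sub-Gaussian norm at most $\norm{\bv}_\Sigma$ for all $\bv$, then $|\bz|_\rho\le C(\omega(\rho)+t)$ with probability at least $1-2e^{-t^2}$.
\item \emph{Gordon's min-max theorem}, in the form of \citet{toh}. Let the matrix $G$ and the vectors $\bg,\bh$ have i.i.d.\ standard Gaussian entries. If $\mathbf a,\mathbf b$ range over compact sets and $F$ is continuous, then for all $c$,
\[
\Pr\Big(\min_{\mathbf a}\max_{\mathbf b}\ \mathbf b^\top G\mathbf a+F(\mathbf a,\mathbf b)<c\Big)\le2\Pr\Big(\min_{\mathbf a}\max_{\mathbf b}\ \norm{\mathbf a}_2\bh^\top\mathbf b+\norm{\mathbf b}_2\bg^\top\mathbf a+F(\mathbf a,\mathbf b)\le c\Big).
\]
We call the min-max on the right the auxiliary value.
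\end{itemize}

\section{A Bound for All Times}\label{sec:main}

We begin with a result about any predictor whose norm is not much larger than its training loss requires. Section~\ref{sec:methods} shows that gradient methods keep this property along their entire trajectory.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, fix $\bu\neq\mathbf 0$ and $\epsilon\in(0,1/e]$ such that $\omega(\norm{\bu})^2\le\epsilon m$. With probability at least $1-Ce^{-\epsilon m}$ over $\bx_1,\dots,\bx_m$, the following holds. For all labels such that
\begin{equation}\label{eq:hinge}
\frac1m\sum_{i=1}^m(1-y_i\bx_i^\top\bu)_+^2~\le~\epsilon~,
\end{equation}
and all $\bw$ such that
\begin{equation}\label{eq:normcond}
\hg\,\norm{\bw}~\le~10\log\frac{1}{\min\{\hL(\bw),\epsilon\}}~,
\end{equation}
we have $\ \err(\bw)\le11\,\hL(\bw)+C\epsilon\log^4(1/\epsilon)$.
\end{theorem}

The condition $\omega(\norm{\bu})^2\le\epsilon m$ concerns only the complexity of the target. Nothing is assumed about $\hg$, so the norm of $\bw$ can be arbitrarily larger than that of $\bu$.

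The proof has two halves. Lemma~\ref{lem:fit} shows that a ball of large width can fit noise, and Lemma~\ref{lem:gen} shows that a ball of small width cannot overfit. Both rely on the following estimate.

\begin{lemma}\label{lem:sparse}
There is $C_0\ge1$, depending only on $K$, such that for any $\rho\in(0,\infty]$ and integer $1\le n\le m$, with probability at least $1-2e^{-n}$, all $n$-sparse $\ba$ satisfy
\[
\Big|\sum_i\alpha_i\bx_i\Big|_\rho\le C_0\left(\omega(\rho)+\sqrt{n\log(em/n)}\right)\norm{\ba}_2~.
\]
\end{lemma}
\begin{proof}
Fix an $n$-sparse unit vector $\ba$, and let $\bz=\sum_i\alpha_i(\bx_i-\E\bx)$. By (a), $\bz^\top\bv$ has sub-Gaussian norm at most $C\norm{\bv}_\Sigma$. Hence $|\bz|_\rho\le C(\omega(\rho)+t)$ with probability at least $1-2e^{-t^2}$. Since $|\E\bx|_\rho\le1$, the mean contributes at most $\norm{\ba}_1\le\sqrt n$. Now take a $\frac12$-net of the unit sphere on each support of size $n$. There are at most $5^n\binom mn\le e^{3n\log(em/n)}$ net points, so a union bound applies with $t^2=4n\log(em/n)$. Passing from the nets to the spheres costs a factor of $2$.
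\end{proof}

\begin{lemma}\label{lem:fit}
There are $A,C_1\ge1$, depending only on $K$, with the following property. Let $1\le k\le m$ be an integer, $\rho<\infty$, and $W:=\omega(\rho)\ge A\sqrt{k\log(em/k)}$. Then with probability at least $1-Ce^{-k}$, for every $\bxi\in\reals^m$ there is $\bv$ such that
\[
\norm{\bv}\le\frac{C_1\rho}{W}\norm{\bxi}_2\qquad\text{and}\qquad\max_i|\bx_i^\top\bv-\xi_i|\le\frac{C_1}{\sqrt k}\norm{\bxi}_2~.
\]
\end{lemma}
\begin{proof}
Let $N(\ba)=|\sum_i\alpha_i\bx_i|_\rho$. On the event of Lemma~\ref{lem:sparse}, $N(\ba)\le2C_0W\norm{\ba}_2$ for all $k$-sparse $\ba$. Take a $\frac{1}{4C_0K}$-net of the unit sphere on each support of size $k$, with at most $e^{Ck\log(em/k)}$ points in total. If $A$ is large enough, (c) gives $N\ge W/K$ on all net points with probability at least $1-Ke^{-k}$. Together, these imply $N(\ba)\ge\frac{W}{2K}\norm{\ba}_2$ for all $k$-sparse $\ba$.

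Given any $\ba$, sort its entries by decreasing magnitude and split it into blocks $\ba^0,\ba^1,\dots$ of $k$ entries. For $j\ge1$ we have $\norm{\ba^j}_2\le\norm{\ba^{j-1}}_1/\sqrt k$, so $\sum_{j\ge1}\norm{\ba^j}_2\le\norm{\ba}_1/\sqrt k$. Therefore, with $C_1=4C_0K+1$,
\[
\norm{\ba}_2\le\frac{2K}{W}N(\ba^0)+\frac{\norm{\ba}_1}{\sqrt k}
\le\frac{2K}{W}\left(N(\ba)+2C_0W\frac{\norm{\ba}_1}{\sqrt k}\right)+\frac{\norm{\ba}_1}{\sqrt k}
\le\frac{C_1}{W}N(\ba)+\frac{C_1}{\sqrt k}\norm{\ba}_1~.
\]
The right-hand side is the support function of the compact convex set
\[
\frac{C_1}{W}\big\{(\bx_i^\top\bv)_{i=1}^m:\bv\in\Bcal_\rho\big\}+\frac{C_1}{\sqrt k}[-1,1]^m~.
\]
This set therefore contains the Euclidean unit ball, which is the claim.
\end{proof}

\begin{lemma}\label{lem:gen}
Fix $\rho\in(0,\infty]$ and $\epsilon\in[1/m,1/e]$, and let $\Lambda=\log(1/\epsilon)$. With probability at least $1-3e^{-\epsilon m}$, all $\bw$ with $\norm{\bw}\le\rho$ satisfy
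\[
\err(\bw)\le2\,\widehat{\Pr}\big(y^*(\bx)\,\bx^\top\bw<1\big)+C\left(\epsilon+\frac{\Lambda^2\omega(\rho)^2}{m}\right),
\]
where $\widehat{\Pr}$ is the empirical distribution of the sample.
\end{lemma}
\begin{proof}
Let $r=1/(7C_0K\sqrt\Lambda)$, $\rho'=2\rho/r$ and $W'=\omega(\rho')$. By Eq.~\eqref{eq:doubling}, $W'\le C\sqrt\Lambda\,\omega(\rho)$. Define $S=\{\bw:\norm{\bw}\le\rho,\ \norm{\bw}_\Sigma\le1/\epsilon\}$.

We first cover $S$ in the norm $\norm{\cdot}_\Sigma$. If $\bw'\in S$ and $t\ge r$, the points of $S$ within distance $t$ of $\bw'$ lie in $\bw'+t\Bcal_{\rho'}$. By Sudakov's inequality, they are covered by $e^{CW'^2}$ balls of radius $t/2$ with centers in $S$. Starting from $\bw'=\mathbf 0$ and $t=1/\epsilon$, and halving at most $C\Lambda$ times, we get an $r$-net $S'\subseteq S$ with $\log|S'|\le C\Lambda W'^2$. Every $\bw\in S$ thus equals $\bw'+\bv$ with $\bw'\in S'$ and $\bv\in r\Bcal_{\rho'}$.

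Next, we show that such a $\bv$ rarely matters. By (a), $\Pr(|\bx^\top\bv|\ge\frac12)\le2\epsilon$. Let $n=\lceil\epsilon m+W'^2\rceil$. We may assume $n\le m$, as the lemma is trivial otherwise. Note that $\log(em/n)\le2\Lambda$. Consider the event of Lemma~\ref{lem:sparse} for $\rho'$ and $n$. If $|\bx_i^\top\bv|\ge\frac12$ for $n$ indices, then choosing $\alpha_i=\pm1/\sqrt n$ on them gives $\sqrt n/2\le3rC_0\sqrt{n\Lambda}$, contradicting the choice of $r$. Hence $\widehat\Pr(|\bx^\top\bv|\ge\frac12)\le n/m$ for all $\bv\in r\Bcal_{\rho'}$.

By Chernoff's bound, with probability at least $1-e^{-\epsilon m}$, each event $E=\{y^*\bx^\top\bw'<b\}$ with $\bw'\in S'$ and $b=\pm\frac12$ satisfies $\Pr(E)\le2\widehat\Pr(E)+8(\epsilon+\log(2|S'|)/m)$. Combining these facts, for all $\bw\in S$ and $b=\pm\frac12$,
\begin{equation}\label{eq:shift}
\Pr\big(y^*\bx^\top\bw\le b-\tfrac12\big)\le2\,\widehat\Pr\big(y^*\bx^\top\bw<b+\tfrac12\big)+C\big(\epsilon+\Lambda W'^2/m\big)~.
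\end{equation}
Taking $b=\frac12$ proves the lemma for $\bw\in S$. If instead $\norm{\bw}_\Sigma>1/\epsilon$, scale $\bw$ down to $\tilde\bw\in S$ with $\norm{\tilde\bw}_\Sigma=1/\epsilon$. By (b), $\err(\bw)\le\Pr(y^*\bx^\top\tilde\bw\le-1)+K\epsilon$, and we apply Eq.~\eqref{eq:shift} to $\tilde\bw$ with $b=-\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By enlarging $C$, we may assume that $\epsilon m\ge1$, and that $\epsilon$ is small enough for $k:=\lceil4C_1^2\epsilon m\rceil$ to be at most $m$. Let $\Lambda=\log(1/\epsilon)$, which is at least $\log(em/k)$, and let $W=A\sqrt{k\Lambda}$. If $\omega(\infty)\le W$, set $\rho=\infty$. Otherwise, choose $\rho<\infty$ with $\omega(\rho)=W$.

We first bound $\hg$ from below when $\rho<\infty$. Since $\omega(\norm{\bu})\le\sqrt k/2<W$, we have $\norm{\bu}<\rho$, and Eq.~\eqref{eq:doubling} gives $\norm{\bu}\le\rho\sqrt k/(2W)$. Apply Lemma~\ref{lem:fit} with $\xi_i=y_i(1-y_i\bx_i^\top\bu)_+$. By Eq.~\eqref{eq:hinge}, $\norm{\bxi}_2\le\sqrt k/(2C_1)$. We obtain $\bv$ with $\norm{\bv}\le\rho\sqrt k/(2W)$ and $y_i\bx_i^\top(\bu+\bv)\ge\frac12$ for all $i$. Thus
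\[
\hg~\ge~\frac{W}{2\rho\sqrt k}~\ge~\frac{\sqrt\Lambda}{2\rho}~.
\]

Now let $\bw$ satisfy Eq.~\eqref{eq:normcond}, and let $\theta=\Lambda^{-1}\log(1/\min\{\hL(\bw),\epsilon\})$. Then $\norm{\bw/\theta}\le\rho_1:=20\sqrt\Lambda\,\rho$, which also holds trivially when $\rho=\infty$. The radius $\rho_1$ is deterministic, and by Eq.~\eqref{eq:doubling},
\[
\Lambda^2\omega(\rho_1)^2/m~\le~400\Lambda^3W^2/m~\le~C\epsilon\Lambda^4~.
\]
By Markov's inequality, the fraction of indices with $y_i\bx_i^\top\bw<\theta$ is at most $2e^\theta\hL(\bw)$. If $\hL(\bw)\ge\epsilon$, this equals $2e\hL(\bw)$. Otherwise it equals $2\hL(\bw)^{1-1/\Lambda}\le2e\epsilon$. Also, by Eq.~\eqref{eq:hinge}, $y_i\neq y^*(\bx_i)$ for at most $\epsilon m$ indices. Applying Lemma~\ref{lem:gen} with radius $\rho_1$ to $\bw/\theta$ gives $\err(\bw)\le4e\hL(\bw)+C\epsilon\Lambda^4$.
\end{proof}

We now specialize the theorem to a halfspace whose labels were corrupted.

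\begin{theorem}\label{thm:noise}
Under Assumption~\ref{as}, let $y^*(\bx)=\sign(\bx^\top\bu_0)$ with $\norm{\bu_0}_\Sigma=1$, let $\nu,\delta\in(0,1)$, and suppose that
\[
\kappa:=\nu\log\frac e\nu+\frac{\omega(\norm{\bu_0})^2+\log(e/\delta)}{m}~\le~1~.
\]
An adversary sees the sample and flips at most $\nu m$ of the clean labels. With probability at least $1-\delta$, every $\bw$ with $\hg\norm{\bw}\le10\log(1/\hL(\bw))$ satisfies
\[
\err(\bw)~\le~11\,\hL(\bw)+C\kappa^{1/3}\log^4(e/\kappa)~.
\]
\end{theorem}
\begin{proof}
Let $\gamma=\kappa^{1/3}$, $\bu=\bu_0/\gamma$ and $z_i=\bx_i^\top\bu_0$. By Eq.~\eqref{eq:doubling}, $\omega(\norm{\bu})^2\le\kappa m/\gamma^2=\gamma m$. We bound the sum in Eq.~\eqref{eq:hinge}.

The unflipped examples contribute at most $|\{i:|z_i|<\gamma\}|$. By (b) and Chernoff's bound, this is at most $C\gamma m$ with probability at least $1-\delta/3$. Each flipped example contributes at most $2+2z_i^2/\gamma^2$. By (a), $\E e^{z_i^2/(2K^2)}\le3$. A union bound then shows that with probability at least $1-\delta/3$, $\sum_{i\in I}z_i^2\le C\kappa m$ for all $|I|\le\nu m$. So the flipped examples also contribute at most $C\gamma m$.

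We apply Theorem~\ref{thm:main} with $\epsilon$ a large constant multiple of $\gamma$ (if this exceeds $1/e$, the claim is trivial). Its failure probability is at most $\delta/3$, since $\gamma m\ge\log(e/\delta)$.
\end{proof}

\section{Gradient Descent and Related Methods}\label{sec:methods}

In this section we verify the norm condition for standard methods, all started at $\bw_0=\mathbf 0$. We keep the notation $\Lambda=\log(1/\epsilon)$. The condition is trivial when $\hg=0$. Otherwise, we let $\hat\bv$ be a max-margin predictor, scaled so that $\min_iy_i\bx_i^\top\hat\bv=1$ and $\norm{\hat\bv}=1/\hg$.

\subsection{Gradient Descent and Mirror Descent}

Suppose that $\psi=\frac12\norm{\cdot}^2$ is differentiable and strictly convex. Mirror descent performs the update $\nabla\psi(\bw_{t+1})=\nabla\psi(\bw_t)-\eta\nabla\hL(\bw_t)$. We use the logistic loss, and any step size $\eta$ for which $\psi-\eta\hL$ is convex. For the Euclidean norm, this is gradient descent with $\eta\le4/\norm{\frac1m\sum_i\bx_i\bx_i^\top}_{\mathrm{op}}$. The $\ell_p$ and Schatten $p$-norms with $1<p\le2$ are also covered.

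\begin{theorem}\label{thm:gd}
On the event of Theorem~\ref{thm:main}, for all labels satisfying Eq.~\eqref{eq:hinge} and all $T\ge1$,
\[
\err(\bw_T)~\le~\frac{22\Lambda^2\norm{\bu}^2}{\eta T}+C\epsilon\Lambda^4~.
\]
\end{theorem}
\begin{proof}
Let $D$ be the Bregman divergence of $\psi$. Since $\norm{\nabla\psi(\bw)}_*=\norm{\bw}$ and $\nabla\psi(\bw)^\top\bw=\norm{\bw}^2$, we have $D(\bw^*,\bw)\ge\frac12(\norm{\bw^*}-\norm{\bw})^2$. For any $\bw^*$, the convexity of $\hL$ and of $\psi-\eta\hL$ gives
\[
\eta\big(\hL(\bw_{t+1})-\hL(\bw^*)\big)\le\eta\nabla\hL(\bw_t)^\top(\bw_{t+1}-\bw^*)+D(\bw_{t+1},\bw_t)=D(\bw^*,\bw_t)-D(\bw^*,\bw_{t+1})~.
\]
The choice $\bw^*=\bw_t$ shows that the loss does not increase. Summing over $t$,
\begin{equation}\label{eq:md}
2\eta T\big(\hL(\bw_T)-\hL(\bw^*)\big)+(\norm{\bw^*}-\norm{\bw_T})^2~\le~\norm{\bw^*}^2~.
\end{equation}
Taking $\bw^*=\log(1/\hL(\bw_T))\hat\bv$ makes the first term nonnegative, so $\hg\norm{\bw_T}\le2\log(1/\hL(\bw_T))$. In the Euclidean case, this is the bound of \citet{shamir21}. It implies Eq.~\eqref{eq:normcond}.

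To bound the training loss, note that $\ell$ is decreasing and $1$-Lipschitz, so
\[
\ell(2\Lambda z)\le\ell(\Lambda)+\Lambda(1-2z)_+\le\epsilon+\Lambda(1-z)_+^2~.
\]
Hence $\hL(2\Lambda\bu)\le2\epsilon\Lambda$. Eq.~\eqref{eq:md} with $\bw^*=2\Lambda\bu$ gives $\hL(\bw_T)\le2\epsilon\Lambda+2\Lambda^2\norm{\bu}^2/(\eta T)$, and Theorem~\ref{thm:main} completes the proof.
\end{proof}

With the choice of $\bu$ and $\epsilon$ in the proof of Theorem~\ref{thm:noise}, the error is $\tilde\Ocal(\kappa^{1/3})$ simultaneously for all $T\ge\norm{\bu_0}^2/(\eta\kappa)$. For large $m$ this is $\tilde\Ocal(\nu^{1/3})$, with logarithms in $1/\nu$ only. If instead $\norm{\bx}_2\le1$ and a Euclidean unit vector $\bu_0$ has margin $\gamma$ on the clean distribution, we can take $\bu=\bu_0/\gamma$, $\eta=1$ and $\epsilon=4\nu/\gamma^2+(\gamma^{-2}+\log(C/\delta))/m$. This yields Eq.~\eqref{eq:intro} with probability at least $1-\delta$.

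\subsection{Stochastic Gradient Descent}

Consider the Euclidean norm and the logistic loss. At step $t$, stochastic gradient descent (SGD) draws a uniform index $i_t$ and sets $\bw_{t+1}=\bw_t-\eta\nabla\ell_t(\bw_t)$, where $\ell_t(\bw)=\ell(y_{i_t}\bx_{i_t}^\top\bw)$. We assume $\eta\le1/\max_i\norm{\bx_i}^2$. The output is $\bar\bw_T=\frac1T\sum_{t<T}\bw_t$.

\begin{theorem}
On the event of Theorem~\ref{thm:main}, for all labels satisfying Eq.~\eqref{eq:hinge} and all $T\geq 1$, we have $\E[\err(\bar\bw_T)]\le44\Lambda^2\norm{\bu}^2/(\eta T)+C\epsilon\Lambda^4$, where the expectation is over the indices $i_t$.
\end{theorem}
\begin{proof}
By convexity and the inequality $(\ell')^2\le\ell$, any $\bw^*$ satisfies
\[
\norm{\bw_{t+1}-\bw^*}^2\le\norm{\bw_t-\bw^*}^2-\eta\ell_t(\bw_t)+2\eta\ell_t(\bw^*)~.
\]
Summing over $t$ gives
\[
\E\hL(\bar\bw_T)\le2\hL(\bw^*)+\frac{\norm{\bw^*}^2}{\eta T}~,\qquad\norm{\bar\bw_T}\le2\norm{\bw^*}+\sqrt{2\eta T\max_i\ell(y_i\bx_i^\top\bw^*)}~.
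\]
Let $Q=\max\{\hg^2\eta T,\epsilon^{-4}\}$ and $\bw^*=\log(Q)\hat\bv$. Then $\hg\norm{\bar\bw_T}\le2\log Q+\sqrt2\le\frac52\log Q$. If $Q=\epsilon^{-4}$, this implies Eq.~\eqref{eq:normcond}. Otherwise, $\E\hL(\bar\bw_T)\le(2+\log^2Q)/Q$. By Markov's inequality, $\hL(\bar\bw_T)\le Q^{-1/4}$ except with probability $CQ^{-1/4}\le C\epsilon$, and then Eq.~\eqref{eq:normcond} holds again. Thus $\E[\err(\bar\bw_T)]\le11\E\hL(\bar\bw_T)+C\epsilon\Lambda^4$. Bounding $\E\hL(\bar\bw_T)$ with $\bw^*=2\Lambda\bu$ gives the result.
\end{proof}

\subsection{Steepest Descent and Gradient Flow}

For an arbitrary norm, steepest descent sets $\bw_{t+1}=\bw_t+\Delta_t$, where $\Delta_t$ minimizes $\nabla\hL(\bw_t)^\top\Delta+\norm{\Delta}^2/(2\eta_t)$. This includes gradient descent ($\ell_2$), boosting by coordinate descent ($\ell_1$) and sign descent ($\ell_\infty$). The following estimate is standard in the analysis of margin maximization \citep{telgarsky,gunasekar}. It shows that Theorems~\ref{thm:main} and~\ref{thm:noise} apply to every iterate.

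\begin{lemma}\label{lem:steepest}
Let $\ell$ be the exponential loss and $R=\max_i\norm{\bx_i}_*$. If $\eta_t\le1/(R^2\hL(\bw_t))$ for all $t$, then every iterate $\bw$ satisfies $\hg\norm{\bw}\le2\log(1/\hL(\bw))$. If $\eta_t\le1/R^2$ for all $t$, then in addition
\begin{equation}\label{eq:sharp}
\hg\norm{\bw}~\le~\log(1/\hL(\bw))+3~.
\end{equation}
For the Euclidean norm, both bounds also hold along gradient flow.
\end{lemma}
\begin{proof}
Let $\lambda_t=\log(1/\hL(\bw_t))$ and $a_t=\eta_tR^2\hL(\bw_t)$. The vector $-\nabla\log\hL(\bw_t)$ is a convex combination of the $y_i\bx_i$, so its dual norm $g_t$ lies in $[\hg,R]$. Also, $\norm{\Delta_t}=a_tg_t/R^2$. The function $\log\hL$ is $R$-Lipschitz and $R^2$-smooth, so whenever $a_t\le1$,
\[
1\ge R\norm{\Delta_t}\ge\lambda_{t+1}-\lambda_t\ge(1-a_t/2)\,g_t\norm{\Delta_t}\ge\hg\norm{\Delta_t}/(1+a_t)~.
\]
Summing gives the first claim. In the second case, $a_t\le e^{-\lambda_t}\le1$ by induction, and $\sum_ta_t(\lambda_{t+1}-\lambda_t)\le e\int_0^\infty e^{-\lambda}d\lambda<3$. Along gradient flow, $\frac{d}{dt}\log(1/\hL)\ge\hg\norm{\frac{d}{dt}\bw}$, which we integrate.
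\end{proof}

\section{The Exact Worst Case for Gaussian Features}\label{sec:exact}

The bounds so far are informative only when the noise rate is small. We now give a sharp bound for every noise rate. Consider any sequence of problems indexed by $m$, in which $d$, $\Sigma$, $\bu$ and the norm vary arbitrarily with $m$. Assume that $\bx\sim\Ncal(0,\Sigma)$, that $\norm{\bu}_\Sigma=1$, and that each clean label is flipped independently with a fixed probability $\nu\in(0,1/2)$. Recall $e_\nu$ from Eq.~\eqref{eq:law}.

\begin{theorem}\label{thm:exact}
Suppose that $\omega(\norm{\bu})^2=o(m)$, and let $\ell$ be the exponential loss. For every $\tau>0$ there is $L_0>0$, depending only on $\nu$ and $\tau$, such that with probability tending to $1$, every $\bw$ satisfying Eq.~\eqref{eq:sharp} and $\hL(\bw)\le L_0$ has
\[
\err(\bw)~\le~e_\nu+\tau~.
\]
\end{theorem}

By Lemma~\ref{lem:steepest}, this covers gradient flow, gradient descent and steepest descent at all times after the training loss drops below a constant. On a separable sample it also covers every max-margin predictor, since $\hL(t\hat\bv)\le e^{-t}$. In particular, it covers the limiting direction of gradient descent on the logistic loss \citep{soudry,ji}. We do not know whether the sharp constant $e_\nu$ also applies at finite times for the logistic loss, or while the noise is only partly fit. For those cases we have only the bounds of Sections~\ref{sec:main} and~\ref{sec:methods}.

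The proof shows that a predictor with error above $e_\nu$ puts too little weight on $\bu$. That weight costs almost nothing compared with fitting the noise, so the same norm could buy a strictly larger margin. This contradicts Eq.~\eqref{eq:sharp}.

Let $U=\{\bv:\bv^\top\Sigma\bu=0\}$. Write each predictor as $\bw=b\bu+\bv$ with $\bv\in U$, and put $\sigma=\norm{\bv}_\Sigma$. Then $\err(\bw)=\frac1\pi\mathrm{arccot}(b/\sigma)$, and
\[
y_i\bx_i^\top\bw=bs_i+(G\bv)_i~,\qquad\text{where }s_i=y_i\bx_i^\top\bu\text{ and }(G\bv)_i=y_i\bx_i^\top\bv~.
\]
In a $\Sigma$-orthonormal basis of $U$, $G$ is a standard Gaussian matrix independent of $\bs=(s_i)$. We say that $\bw$ has \emph{level $\theta$} on example $i$ if $y_i\bx_i^\top\bw\ge\theta$. For $s$ distributed as $s_1$ and an independent $\zeta\sim\Ncal(0,1)$, define
\[
f(\theta,b,\sigma)=\sqrt{\E(\theta-bs+\sigma\zeta)_+^2}~.
\]
This function is positively homogeneous, $1$-Lipschitz in each argument, and nondecreasing in $\sigma\ge0$. Finally, let $t_\nu=\cot(\pi e_\nu)$. We need two lemmas, proved in Appendix~\ref{app}.

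\begin{lemma}\label{lem:calc}
Let $\theta,\sigma\ge0$ and $(\theta,b,\sigma)\neq\mathbf 0$. If $b\le0$ or $b<t_\nu\sigma$, then $\partial_bf^2(\theta,b,\sigma)<0$. Moreover, $f(0,b,1)$ is strictly increasing for $b\ge t_\nu$.
\end{lemma}

\begin{lemma}\label{lem:gordon}
Fix $\theta_0,b_0\in\reals$, $\sigma_0\ge0$ and $a,\delta>0$. For each $m$, let $V$ be a deterministic compact, convex, symmetric subset of $\{\bv\in U:\norm{\bv}_\Sigma\le\sigma_0+\delta\}$, and let $\Psi(V)=\E_{\bg\sim\Ncal(0,\Sigma)}\max_{\bv\in V}\bg^\top\bv$. There is $p>0$, depending only on $\nu$ and the fixed numbers, such that the following hold with probability tending to $1$.
\begin{enumerate}
\item[(i)] Suppose $\Psi(V)\le a\sqrt m$ and $f(\theta_0,b_0,\sigma_0)\ge a+10\delta$. If $\bv\in V$ and $(\theta,b,\norm{\bv}_\Sigma)$ is within $\delta$ of $(\theta_0,b_0,\sigma_0)$ in each coordinate, then $b\bu+\bv$ has level $\theta$ on fewer than $(1-p)m$ examples.
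\item[(ii)] Suppose $\Psi(V)\ge a\sqrt m$ and $f(\theta_0,b_0,\sigma_0)\le a-10\delta$. Then for some $\bv\in V$, $b_0\bu+\bv$ has level $\theta_0+2\delta$ on all examples.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Choose $t\in(0,t_\nu)$ with $\frac1\pi\mathrm{arccot}(t)\le e_\nu+\tau$. We claim that there are $p,c>0$, depending only on $\nu$ and $t$, such that with probability tending to $1$, for all $\bw$ and all $\theta>0$,
\begin{equation}\label{eq:claim}
b\le t\sigma\ \text{ and $\bw$ has level $\theta$ on at least $(1-p)m$ examples}\quad\Longrightarrow\quad\hg\norm{\bw}\ge(1+c)\theta~.
\end{equation}
The theorem follows from this claim. Let $\lambda=\log(1/\hL(\bw))$. By Markov's inequality, $\bw$ has level $\lambda-\log(1/p)$ on at least $(1-p)m$ examples. If $b\le t\sigma$, then Eqs.~\eqref{eq:claim} and~\eqref{eq:sharp} give $(1+c)(\lambda-\log(1/p))\le\lambda+3$, which is false once $L_0$ is small enough. So $b>t\sigma$, and $\err(\bw)\le e_\nu+\tau$.

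The claim is invariant to scaling $(\bw,\theta)$, so we may assume that $(\theta,b,\sigma)$ lies in the compact set
\[
P=\{(\theta,b,\sigma):\theta\ge0,\ \sigma\ge0,\ b\le t\sigma,\ \theta+|b|+\sigma=1\}~.
\]
By passing to a finite cover, it suffices to prove the claim in a neighborhood of each $(\theta_0,b_0,\sigma_0)\in P$. By Lemma~\ref{lem:calc}, there are $b_1$ and $a,\delta>0$ with
\[
f(\theta_0,b_0,\sigma_0)=a+10\delta~,\qquad f(\theta_0,b_1,\sigma_0)=a-10\delta~.
\]
Since $f\le1$ on $P$, we have $\delta\le1$. Let $V_B=\{\bv\in U:\norm{\bv}\le B,\ \norm{\bv}_\Sigma\le\sigma_0+\delta\}$. Choose $B<\infty$ with $\Psi(V_B)=a\sqrt m$. If there is no such $B$, set $B=\infty$, in which case $\Psi(V_\infty)<a\sqrt m$ by continuity.

Let $\bw$ satisfy the premise of Eq.~\eqref{eq:claim}, with $(\theta,b,\sigma)\in P$ within $\delta$ of $(\theta_0,b_0,\sigma_0)$. By Lemma~\ref{lem:gordon}(i), $\norm{\bv}>B$. So if $B=\infty$ there is no such $\bw$. Otherwise, Lemma~\ref{lem:gordon}(ii), applied with $b_1$, gives a predictor of norm at most $B+|b_1|\norm{\bu}$ with level $\theta_0+2\delta$ on all examples. Hence
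\[
\hg\norm{\bw}~\ge~(\theta_0+2\delta)\,\frac{B-\norm{\bu}}{B+|b_1|\norm{\bu}}~.
\]
Since $V_B\subseteq2\Bcal_B$, we have $\omega(B)\ge a\sqrt m/2$. As $\omega(\norm{\bu})=o(\sqrt m)$, Eq.~\eqref{eq:doubling} gives $\norm{\bu}/B\le\omega(\norm{\bu})/\omega(B)=o(1)$. For large $m$ we conclude that $\hg\norm{\bw}\ge\theta+\delta/2\ge(1+\delta/2)\theta$.
\end{proof}

\section{Tightness}\label{sec:tight}

We first show that $e_\nu$ cannot be lowered, and hence that the exponent $1/3$ in Theorem~\ref{thm:noise} is optimal. The worst case occurs just above the separability threshold, whose location goes back to \citet{candes}. The error in this regime is also accessible through the asymptotic theories of \citet{montanari19} and \citet{deng}. We give a short direct proof.

\begin{theorem}\label{thm:lower}
In the setting of Section~\ref{sec:exact}, for every $\tau>0$ there is $\beta>0$ such that if $d/m\to\beta$, then with probability tending to $1$ the sample is separable, and every $\bw$ which separates it has $\err(\bw)\ge e_\nu-\tau$.
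\end{theorem}

This holds for every $\Sigma$. For instance, take the Euclidean norm, $\Sigma=\mathrm{diag}(1,\frac1d,\dots,\frac1d)$ and $\bu=\mathbf e_1$. Then $\omega(\norm{\bu})^2\le2$, so Theorem~\ref{thm:exact} applies too, and the two bounds match.

\begin{proof}
Choose $t>t_\nu$ with $\frac1\pi\mathrm{arccot}(t)\ge e_\nu-\tau$. By Lemma~\ref{lem:calc}, we can pick $\beta$ with $f(0,t_\nu,1)<\sqrt\beta<f(0,t,1)$. The $\Sigma$-ball of radius $r$ in $U$ has $\Psi=(r\sqrt\beta+o(1))\sqrt m$. Lemma~\ref{lem:gordon}(ii), applied to the unit ball with $(\theta_0,b_0,\sigma_0)=(0,t_\nu,1)$ and a small $\delta$, shows that the sample is separable.

Now consider the compact set of pairs $(b_0,\sigma_0)$ with $b_0\ge t\sigma_0\ge0$ and $b_0+\sigma_0=1$. Each satisfies $f(0,b_0,\sigma_0)>\sqrt\beta\sigma_0$. For $\sigma_0>0$ this follows from Lemma~\ref{lem:calc}, and for $\sigma_0=0$ from $f(0,1,0)=\sqrt\nu$. For small $\delta$, Lemma~\ref{lem:gordon}(i) with $\theta_0=0$ and the ball of radius $\sigma_0+\delta$ rules out separators in a neighborhood of $(b_0,\sigma_0)$. Passing to a finite cover and rescaling, no separator has $b\ge t\sigma$.
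\end{proof}

Unlike the noiseless result of \citet{shamir21}, ours require an assumption on the feature distribution. This is unavoidable, and in particular part (c) of Assumption~\ref{as} cannot be dropped.

\begin{theorem}
For each $m\ge3$ there is a distribution on $\reals^{m+1}$ with $\mathrm{tr}\Sigma\le2$, separable with Euclidean margin $\frac12$ and satisfying (a) and (b) with a universal $K$, such that with probability $1-o(1)$ the following holds. After flipping one suitable label, the sample is separable, and every $\bw$ which separates it has $\err(\bw)\ge\frac12-o(1)$.
\end{theorem}

Since gradient descent drives the training loss to zero on a separable sample, this applies to all of its iterates from some point on.

\begin{proof}
Let $\bx=(z,\chi\bg)$ with $z,\chi,\bg$ independent. Here $z$ is uniform on $[-1,-\frac12]\cup[\frac12,1]$, $\bg\sim\Ncal(0,I_m/m)$, and $\chi$ equals $m^{-3/4}$ with probability $m^{-3/4}$, and $1$ otherwise. The clean label is $\sign(z)$. Part (a) holds because $\chi\le1$ and $\E\chi^2\ge\frac12$. Part (b) holds because $z$ has bounded density and $\E[1/\chi]\le2$, so that $\bx^\top\bw$ has density at most $\Ocal(1/\norm{\bw}_\Sigma)$.

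The examples are almost surely linearly independent, so any labeling is separable. With probability $1-o(1)$, some example has $\chi=m^{-3/4}$ and $\norm{\bg}_2\le2$. Flip its label. Any $\bw=(b,\bv)$ which fits this label has $b<4m^{-3/4}\norm{\bv}_2$. On a test point with $\chi=1$, the term $\bg^\top\bv$ is a centered Gaussian with standard deviation $m^{-1/2}\norm{\bv}_2$. Therefore $\err(\bw)\ge(1-m^{-3/4})\Pr(\zeta\ge4m^{-1/4})=\frac12-o(1)$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Bartlett et~al.(2020)]{bartlett} P.~Bartlett, P.~Long, G.~Lugosi and A.~Tsigler. Benign overfitting in linear regression. \emph{PNAS}, 2020.
\bibitem[Cand\`es and Sur(2020)]{candes} E.~Cand\`es and P.~Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Annals of Statistics}, 2020.
\bibitem[Chatterji and Long(2021)]{chatterji} N.~Chatterji and P.~Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. \emph{JMLR}, 2021.
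\bibitem[Chinot et~al.(2021)]{chinot} G.~Chinot, F.~Kuchelmeister, M.~L\"offler and S.~van de Geer. AdaBoost and robust one-bit compressed sensing. arXiv:2105.02083, 2021.
\bibitem[Deng et~al.(2019)]{deng} Z.~Deng, A.~Kammoun and C.~Thrampoulidis. A model of double descent for high-dimensional binary linear classification. arXiv:1911.05822, 2019.
\bibitem[Dirksen and Mendelson(2021)]{dirksen} S.~Dirksen and S.~Mendelson. Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing. \emph{JEMS}, 2021.
\bibitem[Gunasekar et~al.(2018)]{gunasekar} S.~Gunasekar, J.~Lee, D.~Soudry and N.~Srebro. Characterizing implicit bias in terms of optimization geometry. \emph{ICML}, 2018.
\bibitem[Hashimoto et~al.(2025)]{hashimoto} I.~Hashimoto, S.~Volgushev and P.~Zwiernik. Universality of benign overfitting in binary linear classification. arXiv:2501.10538, 2025.
\bibitem[Hastie et~al.(2022)]{hastie} T.~Hastie, A.~Montanari, S.~Rosset and R.~Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. \emph{Annals of Statistics}, 2022.
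\bibitem[Ji and Telgarsky(2018)]{ji} Z.~Ji and M.~Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.
\bibitem[Mallinar et~al.(2022)]{mallinar} N.~Mallinar, J.~Simon, A.~Abedsoltan, P.~Pandit, M.~Belkin and P.~Nakkiran. Benign, tempered, or catastrophic: a taxonomy of overfitting. \emph{NeurIPS}, 2022.
\bibitem[Montanari et~al.(2019)]{montanari19} A.~Montanari, F.~Ruan, Y.~Sohn and J.~Yan. The generalization error of max-margin linear classifiers. arXiv:1911.01544, 2019.
\bibitem[Montanari et~al.(2023)]{montanari23} A.~Montanari, F.~Ruan, B.~Saeed and Y.~Sohn. Universality of max-margin classifiers. arXiv:2310.00176, 2023.
\bibitem[Rudelson and Vershynin(2015)]{rv} M.~Rudelson and R.~Vershynin. Small ball probabilities for linear images of high-dimensional distributions. \emph{IMRN}, 2015.
\bibitem[Schliserman and Koren(2023)]{sk} M.~Schliserman and T.~Koren. Tight risk bounds for gradient descent on separable data. arXiv:2303.01135, 2023.
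\bibitem[Shamir(2021)]{shamir21} O.~Shamir. Gradient methods never overfit on separable data. \emph{JMLR}, 2021. arXiv:2007.00028.
\bibitem[Shamir(2022)]{shamir22} O.~Shamir. The implicit bias of benign overfitting. \emph{COLT}, 2022.
\bibitem[Soudry et~al.(2018)]{soudry} D.~Soudry, E.~Hoffer, M.~S.~Nacson, S.~Gunasekar and N.~Srebro. The implicit bias of gradient descent on separable data. \emph{JMLR}, 2018.
\bibitem[Stojanovic et~al.(2022)]{stojanovic} S.~Stojanovic, K.~Donhauser and F.~Yang. Tight bounds for maximum $\ell_1$-margin classifiers. arXiv:2212.03783, 2022.
\bibitem[Telgarsky(2013)]{telgarsky} M.~Telgarsky. Margins, shrinkage, and boosting. \emph{ICML}, 2013.
\bibitem[Thrampoulidis et~al.(2015)]{toh} C.~Thrampoulidis, S.~Oymak and B.~Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT}, 2015.
\bibitem[Vershynin(2018)]{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
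\bibitem[Wojtaszczyk(2010)]{woj} P.~Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. \emph{Foundations of Computational Mathematics}, 2010.
\bibitem[Zhou et~al.(2022)]{zhou} L.~Zhou, F.~Koehler, P.~Sur, D.~Sutherland and N.~Srebro. A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. \emph{NeurIPS}, 2022.
\end{thebibliography}

\appendix
\section{Additional Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:examples}}

Write $\omega=\omega(\rho)$. By Anderson's inequality, adding an independent vector to a centered Gaussian does not increase the probability of a symmetric convex set. By Gaussian concentration, a centered Gaussian $\bg$ with covariance at most $\Sigma$ satisfies $\Pr(|\bg|_\rho\le\E|\bg|_\rho-t)\le e^{-t^2/2}$.

\emph{Case 1.} Given $\bx'$, the density of $\bx^\top\bv$ is at most $K_0/\norm{\bv}_\Sigma$, which gives (b). The vector $\sum_i\alpha_i\bx_i$ is distributed as $\Ncal(0,\Sigma/K_0^2)$ plus an independent vector. Hence $\Pr(|\sum_i\alpha_i\bx_i|_\rho\le\omega/(2K_0))\le e^{-\omega^2/8}$, which gives (c).

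\emph{Case 2.} Here $\Sigma=\Sigma_0+\bmu\bmu^\top$. If $\norm{\bv}_\Sigma=1$, then $|\bx^\top\bv|$ is distributed as $|a+\sigma\zeta|$ with $a^2+\sigma^2=1$. This gives (a). It also gives (b), because the density of $a+\sigma\zeta$ on $[-\frac12,\frac12]$ is bounded uniformly over such $a,\sigma$. For (c), let $\bg\sim\Ncal(0,\Sigma_0)$. Since $|\bmu|_\rho\le1$, we have $\E|\bg|_\rho\ge\omega-1$. The vector $\sum_i\alpha_i\bx_i$ is distributed as $\bg$ plus an independent vector, so $\Pr(|\sum_i\alpha_i\bx_i|_\rho\le\omega/4)\le e^{-\omega^2/8}$ when $\omega\ge4$. When $\omega<4$, (c) is trivial for $K\ge4$.

\emph{Case 3.} Part (a) is Hoeffding's inequality. Part (b) holds because any combination of the coordinates of $\bz$ with coefficients of unit Euclidean norm has density at most $\sqrt2K_0$ \citep{rv}. For (c), $\bz'=\sum_i\alpha_i\bz_i$ again has independent, centered, unit-variance coordinates, with sub-Gaussian norm $\Ocal(K_0)$. The ellipsoid $\mathcal E=\{\bv:\norm{\bv}_2^2/\rho^2+\norm{\bv}_\Sigma^2\le1\}$ satisfies $\mathcal E\subseteq\Bcal_\rho\subseteq\sqrt2\mathcal E$. So for $M=(\Sigma+\rho^{-2}I)^{-1/2}\Sigma^{1/2}$,
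\[
|\Sigma^{1/2}\bz'|_\rho\ge\norm{M\bz'}_2~,\qquad\omega\le\sqrt2\norm{M}_F~,\qquad\norm{M}_{\mathrm{op}}\le1~.
\]
By \citet[Theorem 6.3.2]{vershynin}, $\norm{M\bz'}_2-\norm{M}_F$ has sub-Gaussian norm $\Ocal(K_0^2\norm{M}_{\mathrm{op}})$, which gives (c). \qed

\subsection{Proof of Lemma~\ref{lem:calc}}

We have $\partial_bf^2=-2\E[sH(s)]$, where $H(s)=\E_\zeta(\theta-bs+\sigma\zeta)_+$. Recall that for $z\sim\Ncal(0,1)$, $s=|z|$ with probability $1-\nu$, and $s=-|z|$ otherwise. In particular, $\E s>0$.

If $b\le0$, then $H$ is nondecreasing and $\E H(s)>0$. Hence $\E[sH(s)]\ge\E[s]\,\E[H(s)]>0$.

If $0<b<t_\nu\sigma$, we may assume $\sigma=1$ by homogeneity. The function $J(a)=\E(a+\zeta)_+$ is positive, and is log-concave as a convolution of log-concave functions. Therefore $q(s)=J(\theta-bs)/J(-bs)$ is nondecreasing in $s$, so $s\,q(s)\ge s\,q(0)$ for all $s$. It follows that
\[
\E[sH(s)]~\ge~q(0)\,\E[sJ(-bs)]~,
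\]
which reduces the problem to $\theta=0$.

Standard Gaussians $X,Y$ with correlation $\cos\varphi$ satisfy $\E[X_+Y_+]=(\sin\varphi+(\pi-\varphi)\cos\varphi)/(2\pi)$. For any $b>0$, write $b=\cot\phi$ with $\phi\in(0,\pi/2)$. Then
\begin{align*}
\sin\phi\cdot\E[sJ(-bs)]&=2(1-\nu)\,\E[z_+(\zeta\sin\phi-z\cos\phi)_+]-2\nu\,\E[z_+(\zeta\sin\phi+z\cos\phi)_+]\\
&=\frac{\cos\phi}{\pi}\Big((1-2\nu)(\tan\phi-\phi)-\pi\nu\Big)~.
\end{align*}
The function $\tan\phi-\phi$ increases from $0$ to $\infty$. By Eq.~\eqref{eq:law}, the expression is positive for $b<t_\nu$ and negative for $b>t_\nu$. This proves both claims. \qed

\subsection{Proof of Lemma~\ref{lem:gordon}}

We apply Gordon's theorem conditionally on $\bs$, with $\bh\sim\Ncal(0,I_m)$ and $\bg\sim\Ncal(0,\Sigma)$. Let $Z=\max_{\bv\in V}\bg^\top\bv$. By Gaussian concentration, $|Z-\Psi(V)|\le\delta\sqrt m$ except with probability exponentially small in $m$.

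\emph{(i)} Let $\bxi=\theta_0\mathbf 1-b_0\bs$ and $V'=\{\bv\in V:\norm{\bv}_\Sigma\ge\sigma_0-\delta\}$, which we may assume is nonempty. Fix a set $I$ of at least $(1-p)m$ indices, and let
\[
\Phi_I=\min_{\bv\in V'}\big\|((\bxi-G\bv)_+)_I\big\|_2=\min_{\bv\in V'}\ \max_{\ba\in\reals_+^I,\ \norm{\ba}_2\le1}\ba^\top(\bxi-G\bv)_I~.
\]
Since $|\norm{\bv}_\Sigma-\sigma_0|\le\delta$ on $V'$, the auxiliary value is at least
\[
\big\|((\bxi+\sigma_0\bh)_+)_I\big\|_2-\delta\norm{\bh}_2-Z~.
\]
The square of the first term is a sum of $|I|$ i.i.d.\ sub-exponential variables with mean $f(\theta_0,b_0,\sigma_0)^2$. So there is $c>0$ such that for all small enough $p$ and large $m$, with probability at least $1-e^{-cm}$, the first term is at least $(a+8\delta)\sqrt m$, $\norm{\bh}_2\le2\sqrt m$, and $Z\le(a+\delta)\sqrt m$. The auxiliary value is then at least $5\delta\sqrt m$. Hence $\Pr(\Phi_I<4\delta\sqrt m)\le2e^{-cm}$.

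There are at most $(e/p)^{pm}$ sets $I$, which is at most $e^{cm/2}$ for small $p$. Thus, with probability tending to $1$, $\Phi_I\ge4\delta\sqrt m$ for all $I$, and also $\norm{\bs}_2\le2\sqrt m$. Suppose that a predictor as in the statement had level $\theta$ on some such $I$. Then $\bv\in V'$, and $\xi_i-(G\bv)_i\le\delta+\delta|s_i|$ for all $i\in I$. This gives $\Phi_I\le3\delta\sqrt m$, a contradiction.

\emph{(ii)} Let $\bxi=(\theta_0+2\delta)\mathbf 1-b_0\bs$ and
\[
\Phi=\min_{\ba\in\reals_+^m,\ \norm{\ba}_2=1}\ \max_{\bv\in V}\ \ba^\top(G\bv-\bxi)~.
\]
In the auxiliary problem, choose $\bv$ to maximize $\bg^\top\bv$. Since $\norm{(\bxi-r\bh)_+}_2$ is convex in $r$, the auxiliary value is at least
\[
Z-\max_{r\in\{0,\sigma_0+\delta\}}\norm{(\bxi-r\bh)_+}_2~.
\]
By the law of large numbers, the second term divided by $\sqrt m$ converges to $f(\theta_0+2\delta,b_0,\sigma_0+\delta)\le a-7\delta$. So the auxiliary value is positive with probability tending to $1$, and therefore $\Pr(\Phi\geq 0)\to1$. When $\Phi\ge0$, the inner maximum is nonnegative for every $\ba$ in the simplex. The minimax theorem then gives $\bv\in V$ with $G\bv\ge\bxi$ entrywise, as required. \qed

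\end{document}
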